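\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\Mb}{\overline{\mathcal M}}
\newcommand{\B}{\mathbb B}
\newcommand{\cl}[1]{\langle #1\rangle}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\la}{la}

\title{What causal invariance can identify in graphical models with latent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal discovery by invariance compares environments in which some mechanisms change and others stay fixed. With latent variables, it has been unclear which graph over the observed variables such data reveal. We determine this graph for continuous variables and unrestricted mechanisms. We call it the invariance graph; in general it is neither the induced mixed graph nor the ancestral graph. When each variable is perturbed separately, two mixed graphs arise from statistically indistinguishable models if and only if their invariance graphs coincide. This accounts for all constraints on the data, including inequalities. We obtain necessary and sufficient conditions for testing the invariance of a target and for identifying each of its parents, and show that the classification requires exactly $d+1$ environments for $d$ variables. The main ingredient is an exact simulation theorem that extends the nontestability of instrument validity under a continuous treatment to all graphs.
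\end{abstract}

\section{Introduction}

Invariant causal prediction \citep{peters} searches for the parents of a target $Y$ in a causal directed acyclic graph (DAG) by comparing environments. If the mechanism of $Y$ is left alone and all its parents are observed, the distribution of $Y$ given its parents is the same in every environment. A hidden confounder destroys this property. What remains is \emph{weak invariance}: the equation of $Y$ and the law of its error do not change, although the error may depend on the parents. Methods for this situation restrict the mechanisms or the perturbations \citep{dantzig,gnecco}, while the nonlinear identification result of \citet{montagna} excludes confounding.

\citet{borriero} ask whether the graph induced over the observed variables can support parent identification by invariance. The mixed graph \citep{richardson} and the ancestral graph \citep{zhang} can assign different parents to $Y$. For several latent configurations, they show that weak invariance holds in the former and can fail in the latter, and they propose tests for linear Gaussian targets. They leave open when invariance can be tested for the full set of observed variables. Behind these questions lies a basic one: which features of a DAG with latent variables does invariance alone determine?

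Existing graphical results answer parts of it. \citet{kocaoglu}, \citet{solus} and \citet{jaber} classify graphs under soft interventions by their conditional independences and invariant conditional distributions. Latent variables, however, impose further equalities \citep{tian,nested} and also inequalities \citep{pearl95}. Which inequalities survive for continuous variables is poorly understood \citep[Section 5]{evans23}. For the instrumental variable graph none does, as conjectured by \citet{pearl95} and proved by \citet{gunsilius}. \citet{evans21} characterizes the pairs of variables that can be made equal while the others remain independent. \citet{ansanelli} give a classification that accounts for all constraints, for finite state spaces and an experimenter who can set variables to chosen values. In the invariance setting, the new mechanisms are unknown and may still depend on all observed and latent parents.

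We give a classification of mixed graphs in this setting that accounts for all constraints. To each mixed graph we attach an explicit \emph{invariance graph}. Its edges can be added to the generating DAG without any detectable consequence. When each variable is perturbed separately, no other edge can be added, and generic data determine the invariance graph. We then characterize when the invariance of a target is testable, which parents are identifiable, and which collections of environments suffice.

Our construction starts from the parity models of \citet{hedge} and \citet{evans21}, which produce particular distributions on uniform variables. We show that these models can be run, all at once, inside variables with arbitrary prescribed conditional densities, without changing the joint distribution. Section \ref{sec:target} treats a target and Section \ref{sec:full} the full set of variables. Proofs are in the Appendix.

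\section{Preliminaries}

\subsection{Causal model with latent variables across environments}

A \emph{latent DAG} $\D$ has a set $V$ of $d\ge2$ observed nodes and finitely many latent source nodes. Latent transition nodes need no separate treatment: substituting their equations into those of their children leaves their errors as latent sources \citep{evans16}. We write $\pa(v)$ and $\la(v)$ for the observed and latent parents of $v$. For $S\subseteq V$ we put $\pa(S)=\bigcup_{v\in S}\pa(v)$, which may intersect $S$.

The induced mixed graph $\G$ keeps the arrows within $V$ and has $u\leftrightarrow v$ when $u$ and $v$ share a latent parent. A pair joined by both kinds of edge is a \emph{bow}. The subgraph induced by $S$ is $\G_S$, and its \emph{districts} are its connected components under bi-directed edges. We call $\D$ \emph{semi-Markovian} if each latent node has at most two children. Every acyclic directed mixed graph is induced by such a DAG.

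A \emph{design} is a finite nonempty set $\E$ of environments, each carrying a label $e_v$ for every $v\in V$. Environments with the same label at $v$ share the mechanism of $v$. A \emph{model} on $\D$ generates real variables in environment $e$ by
\begin{equation}\label{eq:scm}
X_v=f_v(I_v,\delta_v),\qquad I_v=(e_v,X_{\pa(v)},H_{\la(v)}),\qquad v\in V.
\end{equation}
We call $I_v$ the \emph{input} of $v$. The functions $f_v$ are measurable. The latent variables $H_l$ and errors $\delta_v$ are mutually independent, take values in standard Borel spaces, and have laws that do not depend on $e$. A node with a constant label is thus weakly invariant, with error $(H_{\la(v)},\delta_v)$.

\begin{definition}
Fix a design. Let $\M(\D)$ be the set of families $P=(P^e)_{e\in\E}$ of laws of $X_V$ that are generated by a model on $\D$ and have Lebesgue densities. Let $\Mb(\D)$ be its closure in total variation. Two latent DAGs $\D_1,\D_2$ on $V$ are equivalent if $\Mb(\D_1)=\Mb(\D_2)$.
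\end{definition}

The closure describes what data can reveal. A test of level $\alpha$ on $\M(\D)$ has power at most $\alpha$ on $\Mb(\D)$ at every sample size. Conversely, kernel density estimates are $L^1$-consistent for every density \citep{devroye}, so the distance from $P$ to $\Mb(\D)$ can be estimated consistently. We understand testability in this population sense. Uniformly valid tests generally require further smoothness assumptions \citep{shah}.

A design is \emph{complete} if, for every $u\in V$, two of its environments have labels that differ at $u$ and nowhere else. An example is an observational environment together with one soft intervention on each variable. After applying the logistic function to each coordinate, we may assume that the variables lie in $[0,1]$.

\subsection{The invariance graph}

For $A\subseteq V$, call a set $S\supseteq A$ \emph{$A$-rooted} if every node of $S$ has both a directed path and a bi-directed path to $A$ in $\G_S$. Paths of length zero are allowed. A union of $A$-rooted sets is $A$-rooted, so there is a largest one, denoted $\cl A$. This is the reachable closure of \citet{arid}. It is found in polynomial time by repeatedly deleting nodes that lack one of the two paths. Taking unions also shows that $\cl v\subseteq\cl{u,v}$, and that $\cl w\subseteq\cl v$ whenever $w\in\cl v$.

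\begin{definition}
The invariance graph $\G^*$ of $\G$ has node set $V$ and, for $u\ne v$, the edges
\[
u\to v \ \text{ if } u\in\pa(\cl v),\qquad
u\leftrightarrow v \ \text{ if } \G_{\cl{u,v}} \text{ has a single district.}
\]
\end{definition}

The graph $\G^*$ contains $\G$ and has the same ancestral relations. Its bows record the sets $\cl v$:
\begin{equation}\label{eq:bow}
u\in\cl v\setminus\{v\}\quad\Longleftrightarrow\quad u\to v\text{ and }u\leftrightarrow v\text{ in }\G^*.
\end{equation}
Indeed, a node $u\in\cl v\setminus\{v\}$ has a child in $\cl v$ and a bi-directed path to $v$ inside $\cl v\subseteq\cl{u,v}$. Conversely, the two edges give $u$ both kinds of path to $v$ inside $\cl{u,v}$, which is therefore $\{v\}$-rooted.

Deleting the bi-directed edge of every bow of $\G^*$ gives the maximal arid projection, which represents the observational equality constraints \citep{arid}. The bows are needed here because they can be detected across environments.

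Table \ref{tab} gives three examples. In the first, $\G^*$ has both the bow of the mixed graph and the extra arrow of the ancestral graph. In the second, the ancestral graph contains $X\to Y$ but $\G^*$ does not.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Mixed graph $\G$ & Edges added in $\G^*$\\
\midrule
$Z\to X\to Y,\quad X\leftrightarrow Y$ & $Z\to Y$\\
$X\to M\to Y,\quad X\leftrightarrow Y$ & none\\
$Y_1\leftrightarrow X_1\leftrightarrow X_2\leftrightarrow Y_2,\quad X_1\to Y_2,\quad X_2\to Y_1$ & $Y_1\leftrightarrow Y_2$\\
\bottomrule
\end{tabular}
\caption{Three mixed graphs and their invariance graphs.}\label{tab}
\end{table}

\section{Causal invariance for a target variable}\label{sec:target}

\subsection{The invariant kernel of a target}

We first recall the fixing operation \citep{tian,nested}. Take $v\in V$ and an almost everywhere positive density $p$ on $[0,1]^V$. Start from $S=V$ and $q=p$. While $S\neq\cl v$, choose $w\in S\setminus\cl v$ that has no proper descendant in its own district, both taken in $\G_S$. Let $N$ be the complement in $V$ of $w$ and its descendants in $\G_S$, and update
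\begin{equation}\label{eq:fix}
q(x)\ \leftarrow\ q(x)/q(x_w\mid x_N),\qquad S\ \leftarrow\ S\setminus\{w\}.
\end{equation}
The Appendix shows that such a $w$ always exists. We fix one sequence of choices for each $\G$ and $v$, and denote the final density by $\Phi_vp$.

\begin{proposition}\label{prop:kernel}
Let $P\in\Mb(\D)$ have positive densities $p^e$. For every $v\in V$:
\begin{enumerate}
\item[(i)] $\Phi_vp^e=\Phi_vp^{e'}$ whenever the labels of $e$ and $e'$ agree on $\cl v$;
\item[(ii)] $\Phi_vp^e$ depends only on $x_v$ and $x_{\pa(\cl v)}$.
\end{enumerate}
\end{proposition}

These are the constraints of \citet{tian}, and kernels of this type are used for stable prediction by \citet{surgery}. The proposition checks that they hold for arbitrary mechanisms and survive passage to the closure. Notice that they do not distinguish the input of $v$ from the inputs of the other nodes of $\cl v$. We show next that no other constraint does.

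\subsection{Conditions for testing invariance}

An \emph{extended model} on $\D$ lets each node read the inputs of all nodes in its closure:
\begin{equation}\label{eq:ext}
X_v=f_v\big((I_w)_{w\in\cl v},\delta_v\big),\qquad v\in V.
\end{equation}
Thus $v$ gains observed and latent parents, and its mechanism may change whenever any mechanism in $\cl v$ does. An ordinary or extended model is \emph{regular} if each equation draws $X_v$ from a conditional density given the inputs it reads. This holds, for example, if each equation has an additive private error with a density.

\begin{theorem}\label{thm:sim}
For every latent DAG $\D$ and every design:
\begin{enumerate}
\item[(a)] every family generated by a regular extended model belongs to $\M(\D)$;
\item[(b)] every family with densities generated by an extended model belongs to $\Mb(\D)$.
\end{enumerate}
\end{theorem}

In the proof, the nodes of $\cl v$ pass their inputs to $v$ in the binary digits of their values. The latent variables serve as encryption keys, so the messages leave no trace in the observed law.

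Part (a) is exact. In particular, $\D$ generates every family of the form
\[
p^e(x)=\prod_{v\in V}k_v\big(x_v\mid x_{\pa(\cl v)},e_{\cl v}\big).
\]
For the first graph of Table \ref{tab} and one environment, this includes every joint density. That special case is Pearl's conjecture, which \citet{gunsilius} proved under the weaker assumption of atomless conditional laws. For general graphs, the existence of joint densities is not enough for exact simulation.

\begin{proposition}\label{prop:notclosed}
The closure in Theorem \ref{thm:sim}(b) cannot be omitted, even for nonsingular Gaussian laws on three variables.
\end{proposition}

The mechanisms built for Theorem \ref{thm:sim} are very irregular. Excluding them does not change $\Mb(\D)$, because models with positive, piecewise constant conditional densities are dense (Lemma \ref{lem:grid}).

Now let $T\subseteq V$ be a possibly multivariate target. We call the invariance of $T$ \emph{testable} if $\Mb(\D)$ becomes strictly larger when each node of $T$ is given a different label in every environment.

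\begin{corollary}\label{cor:test}
For every latent DAG and every design, the invariance of $T$ is testable if and only if, for some $v\in T$, two distinct environments have the same labels on $\cl v$.
\end{corollary}

In invariant causal prediction there are at least two environments, and all mechanisms outside $T$ may change freely. The condition then says that $\cl v\subseteq T$ for some $v\in T$. Hence \emph{every observed variable can be tested in turn as a target if and only if $\cl v=\{v\}$ for all $v$}. This answers the nonparametric form of the closing question of \citet{borriero}. Such graphs are called arid. They are also the graphs whose linear structural equation models are globally identifiable \citep{drton}.

\section{Causal invariance for the full set of observed variables}\label{sec:full}

\subsection{Equivalence of causal models}

Let $\D^*$ be obtained from $\D$ by adding the arrows of $\G^*$ and, for each bi-directed edge of $\G^*$, a new latent parent of its two endpoints. The mixed graph induced by $\D^*$ is $\G^*$. Below, $\G_i$ is the mixed graph of $\D_i$, and inclusion of graphs means inclusion of edges. Our main result is the following.

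\begin{theorem}\label{thm:main}
Let $\D,\D_1,\D_2$ be latent DAGs on $V$.
\begin{enumerate}
\item[(a)] For every design, $\Mb(\D)=\Mb(\D^*)$.
\item[(b)] For every complete design, $\Mb(\D_1)\subseteq\Mb(\D_2)$ implies $\G_1^*\subseteq\G_2^*$.
\item[(c)] If $\D_1$ is semi-Markovian, then $\G_1^*\subseteq\G_2^*$ implies $\Mb(\D_1)\subseteq\Mb(\D_2)$ for every design.
\end{enumerate}
Consequently, under a complete design, two mixed graphs are induced by equivalent latent DAGs if and only if they have the same invariance graph.
\end{theorem}

Under a complete design, $\G^*$ is therefore the largest mixed graph induced by a DAG equivalent to $\D$. Equivalence of semi-Markovian DAGs can be decided in polynomial time, without finding their inequality constraints. If two such DAGs are equivalent under one complete design, they are equivalent under every design.

This equivalence is strictly finer than that of \citet{kocaoglu}. Adding $X\to Y$ to the second graph of Table \ref{tab} changes no separation statement, even after intervention nodes are attached, but it changes the invariance graph.

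Some restriction in (c) is needed, because a mixed graph does not record whether three variables share a single latent parent. If they do, they can have a common fair sign. Three pairwise latent parents cannot approximate this \citep{inflation}.

The requirement on the design is sharp.

\begin{proposition}\label{prop:design}
The implication in Theorem \ref{thm:main}(b) holds for all pairs of semi-Markovian DAGs if and only if the design is complete. The smallest complete design has $d+1$ environments.
\end{proposition}

\subsection{Identification of the causal parents}

Theorem \ref{thm:main} compares sets of families. The next result shows that one generic family already determines the invariance graph.

\begin{theorem}\label{thm:generic}
Let the design be complete and let $\D$ be any latent DAG. For all $P$ in a relatively open and dense subset of $\Mb(\D)$, every latent DAG $\D'$ with $P\in\Mb(\D')$ has an invariance graph containing $\G^*$.
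\end{theorem}

For such $P$, the graph $\G^*$ is the unique smallest invariance graph compatible with the data. It remains to say which of its arrows are causal.

\begin{theorem}\label{thm:parents}
Let the design be complete and let $\D$ be any latent DAG. For $u\neq v$, let $C$ be the set of children of $u$ that lie in $\cl v$.
\begin{enumerate}
\item[(a)] If $C=\emptyset$, then $u$ is a parent of $v$ in no DAG equivalent to $\D$.
\item[(b)] If $C=\{v\}$, then $u$ is a parent of $v$ in every DAG equivalent to $\D$.
\item[(c)] Otherwise, $u$ is a parent of $v$ in some equivalent DAGs and not in others.
\end{enumerate}
Which case holds is determined by $\G^*$. In particular, all equivalent DAGs give $v$ the same observed parents if and only if no node of $\cl v\setminus\{v\}$ has an observed parent.
\end{theorem}

A parent can thus be identified even when its effect is confounded. The ambiguous variables are exactly those that point into the rest of $\cl v$, and the proof shows that no design removes this ambiguity.

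\section{Illustration with a bivariate target}

Consider the confounded example of \citet[Figure 3]{borriero}. The arrows among the ancestors of the target $\{Y_1,Y_2\}$ are
\[
Z_5\to X_5\to Y_1,\qquad X_3\to Y_1,\qquad Z_1\to X_1\to Y_2,\qquad X_1\to X_2\to Y_2,
\]
and the bi-directed edges among them are $X_5\leftrightarrow Y_1\leftrightarrow Y_2\leftrightarrow X_1$. Hence $\cl{Y_1}=\{X_5,Y_1\}$ and $\cl{Y_2}=\{X_1,Y_2\}$.

Their simulation has two environments, and both $X_1$ and $X_5$ are perturbed. By Corollary \ref{cor:test}, the invariance of the target is then not testable with unrestricted mechanisms. Even if the coefficients of both target equations changed between the environments, Theorem \ref{thm:sim}(a) would reproduce the two laws exactly, on the same DAG and with an invariant target. Their assumptions on the form of the equations are therefore essential.

Under a complete design, Theorem \ref{thm:parents} identifies $X_3,X_5$ as parents of $Y_1$ and $X_1,X_2$ as parents of $Y_2$ without those assumptions. The arrows $Z_5\to Y_1$ and $Z_1\to Y_2$ remain undecided, and every other arrow into the target is excluded.

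\section{Conclusion}

For continuous variables, the mixed graph identified by invariance is $\G^*$. The same closures that define it determine when the invariance of a target is testable and which parents can be recovered. Two questions remain open here. We have not classified equivalence under incomplete designs. Also, when latent variables have three or more children, we identify the invariance graph and settle the status of every candidate parent, but we do not classify the finer latent structure that mixed graphs omit.

\appendix
\section*{Appendix}
\section{Proofs of the results in Sections \ref{sec:target} and \ref{sec:full}}

Through binary expansions we identify $[0,1]$ with $\B=\{0,1\}^{\mathbb N}$, and Lebesgue measure with the law $\lambda$ of independent fair digits. The countably many ambiguous points are irrelevant for laws with densities. Addition in $\B$ is digitwise modulo $2$. We write $x\equiv y$ if $x$ and $y$ differ in finitely many digits, and $[x]_n$ for the first $n$ digits of $x$. We put $s(x)=1$ if the first digit is $1$ and $s(x)=-1$ otherwise.

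Partitioning the digit positions into infinite sets splits an element of $\B$ into \emph{blocks}, each again in $\B$. A variable is uniform exactly when its blocks are independent and uniform. Every latent variable and error may be taken uniform on $\B$, and may be enlarged by independent components. Total variation distance is written $\|\cdot\|$.

\subsection*{Proof of Proposition \ref{prop:kernel}}

\begin{proof}
We first check that $w$ in \eqref{eq:fix} exists when $S\supsetneq\cl v$. If some node of $\G_S$ has no directed path to $v$, take a childless such node. Otherwise, since $S$ is not $\{v\}$-rooted, some district of $\G_S$ does not contain $v$; take its last node in a topological order. In both cases $w\notin\cl v$.

Fix a model and an environment. Let $Q_S$ be the law of $X_V$ when the variables outside $S$ are replaced by fresh independent uniform variables. Consider one step of \eqref{eq:fix}, and let $C$ be the set of proper descendants of $w$ in $\G_S$. We claim that a single kernel $K$ satisfies
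\begin{equation}\label{eq:K}
\begin{aligned}
Q_S(dx)&=Q_S(dx_N,dx_w)\,K(dx_C\mid x_N,x_w),\\
Q_{S\setminus\{w\}}(dx)&=Q_S(dx_N)\,\lambda(dx_w)\,K(dx_C\mid x_N,x_w).
\end{aligned}
\end{equation}
In the model defining $Q_S$, let $U$ collect the latent parents and errors of the district of $w$ in $\G_S$. Let $U'$ collect all other exogenous variables. Then $U$ and $U'$ are independent, and each equation involves only one of them.

Reveal the variables of $X_N$ in topological order. Each is a function of those already revealed and of one of $U,U'$. Conditional independence of $U$ and $U'$ is therefore preserved at each step, so it holds given $X_N$. Since $X_w$ is a function of $(X_N,U)$, it is independent of $U'$ given $X_N$. Since $C$ avoids the district of $w$, we have $X_C=g(X_N,X_w,U')$ for some $g$. Let $K$ be the law of $g(x_N,x_w,U')$ when $U'$ has its conditional law given $X_N=x_N$. This gives both identities in \eqref{eq:K}.

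Now take models indexed by $n$, with kernels $K_n$, such that $Q_S^{(n)}$ converges to a law $Q$ with positive density $q$. Write $Q=\mu\otimes K_\infty$, where $\mu$ is the marginal of $(X_N,X_w)$. The first identity and the triangle inequality give
\[
\int\|K_n(\cdot\mid z)-K_\infty(\cdot\mid z)\|\,\mu(dz)\le 2\|Q_S^{(n)}-Q\|\longrightarrow0.
\]
The measure $Q(dx_N)\lambda(dx_w)$ is absolutely continuous with respect to $\mu$, and the integrand is bounded. The integral against this measure thus also tends to zero. By the second identity, $Q^{(n)}_{S\setminus\{w\}}$ converges to the law with positive density $q(x)/q(x_w\mid x_N)$.

Apply this repeatedly to models whose families converge to $P$. In environment $e$, the laws $Q^{(n)}_{\cl v}$ converge to the law with density $\Phi_vp^e$. Each $Q^{(n)}_{\cl v}$ depends only on the labels on $\cl v$, which gives (i). Under each, the variables outside $\{v\}\cup\pa(\cl v)$ are jointly uniform and independent of the rest. This property passes to the limit and gives (ii).
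\end{proof}

\subsection*{Proof of Theorem \ref{thm:sim}}

We use three lemmas. The first is the spanning tree device of \citet{evans21}.

\begin{lemma}\label{lem:pad}
Suppose that $\G_S$ has a single district. After adding independent components to the latent variables, there are $\B$-valued \emph{pads} $(\xi_w)_{w\in S}$ with these properties: $\xi_w$ is a function of the new components of $H_{\la(w)}$; the pads sum to zero; and any $|S|-1$ of them are independent and uniform.
\end{lemma}

\begin{proof}
Take a bi-directed spanning tree of $S$. For each tree edge, add an independent uniform key to a latent parent of its endpoints. Let $\xi_w$ be the sum of the keys on the edges at $w$. Each key occurs twice, so the pads sum to zero.

Root the tree at any $r\in S$. The key on the edge above $w$ is the sum of the pads in the subtree of $w$. Hence, in each digit, the map from the keys to $(\xi_w)_{w\neq r}$ is a bijection of $\{0,1\}^{|S|-1}$.
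\end{proof}

The second is an instance of coupling under a group action \citep{thorisson}. We give the standard greedy proof, which also provides measurability.

\begin{lemma}\label{lem:couple}
Let $k(x\mid z)$ be a jointly measurable conditional density on $\B$. There is a measurable map $\psi$ such that $\psi(z,r,\delta)\equiv r$ always, and $\psi(z,R,\delta)$ has density $k(\cdot\mid z)$ when $R$ and $\delta$ are independent and uniform.
\end{lemma}

\begin{proof}
Enumerate the group $\Gamma=\{x:x\equiv0\}$ as $\gamma_1,\gamma_2,\dots$. Put $a_0=1$ and $b_0=k(\cdot\mid z)$, and define
\begin{gather*}
c_j(r)=\min\{a_{j-1}(r),\,b_{j-1}(r+\gamma_j)\},\\
a_j(r)=a_{j-1}(r)-c_j(r),\qquad b_j(x)=b_{j-1}(x)-c_j(x+\gamma_j).
\end{gather*}
The decreasing limits $a,b$ are nonnegative and have the same integral. Also $\min\{a(r),b(r+\gamma)\}=0$ for all $r\in\B$ and $\gamma\in\Gamma$. If the integral were positive, the tail event $\{a>0\}+\Gamma$ would have probability one by Kolmogorov's zero--one law, while being disjoint from $\{b>0\}$. This is impossible.

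Thus $\sum_jc_j(r)=1$ and $\sum_jc_j(x+\gamma_j)=k(x\mid z)$ almost everywhere. Use $\delta$ to output $r+\gamma_j$ with probability $c_j(r)$, and $r$ with any remaining probability. All the functions involved are jointly measurable in $z$ and $r$.
\end{proof}

A \emph{grid model} is a regular model whose conditional densities are positive and, for some $n$, depend on the observed variables only through their first $n$ digits.

\begin{lemma}\label{lem:grid}
Every family with densities generated by a model on $\D$ is a limit of families generated by grid models on $\D$. The same holds for extended models.
\end{lemma}

\begin{proof}
In either case write $X_v=f_v(\ell_v,X_{B_v},U_v)$. Here $\ell_v$ collects the labels read by $v$, the set $B_v$ contains its observed arguments, and $U_v$ collects its latent arguments and error.

Fix $\eta>0$. By martingale convergence there is an $n_0$ with the following property. Whenever all $n_v\geq n_0$, averaging the density of $P^e$ over the cells defined by $([x_v]_{n_v})_{v\in V}$ changes $P^e$ by at most $\eta$, for every $e$.

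We choose the $n_v\ge n_0$ in reverse topological order. Once $n_v$ is chosen, $[X_v]_{n_v}$ is a finitely valued function of $(\ell_v,X_{B_v},U_v)$. Apply martingale convergence with the environment drawn uniformly from $\E$. It gives an integer $m_v$ and a function $g_v$ such that, in every environment,
\[
\Pr\big\{[X_v]_{n_v}\neq g_v(\ell_v,[X_{B_v}]_{m_v},U_v)\big\}\le\eta.
\]
We then require $n_u\geq m_v$ for all $u\in B_v$.

Define a new model in which the first $n_v$ digits of $X'_v$ are $g_v(\ell_v,[X'_{B_v}]_{m_v},U_v)$ and the rest are fresh fair digits. Outside an event of probability at most $d\eta$, induction gives $[X'_v]_{n_v}=[X_v]_{n_v}$ for all $v$. No other equation reads the fresh digits, so $X'$ is uniform within each cell. Its law is therefore within $(d+1)\eta$ of $P^e$. Finally, mix each conditional density with the uniform density, with weight $\eta$. This gives a grid model at a further cost of at most $d\eta$.
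\end{proof}

\begin{proof}[Proof of the theorem]
Part (b) follows from (a) and Lemma \ref{lem:grid}. For (a), let $k_v$ be the conditional densities of the extended model, and let $\psi_v$ be the corresponding maps from Lemma \ref{lem:couple}. Throughout, $H$ denotes the original latent variables, and the inputs $I_w$ contain only these.

\emph{Messages.} Write each $I_w$ as a binary sequence. Index the digit positions of $\B$ by triples $(w,i,j)\in V\times\mathbb N^2$. Let $m_w(I_w)\in\B$ carry the $i$th digit of $I_w$ at every position $(w,i,j)$, and zeros at positions belonging to other nodes. From any $z\equiv\sum_{w\in S}m_w(I_w)$, one decodes all of $(I_w)_{w\in S}$ by letting $j\to\infty$.

\emph{Equations.} For each $v$ take pads $(\xi^v_w)_{w\in\cl v}$ from Lemma \ref{lem:pad}, independently for different $v$. Put $S_v=\cl v\setminus\{v\}$, and choose for every $u\in S_v$ a child $c_v(u)\in\cl v$. Split each variable $X_w$ into $d$ blocks $(X_w^v)_{v\in V}$. A node $w\in\cl v$ can compute from its own parents
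\[
Z_w^v=\xi_w^v+\sum_{u\in S_v:\ c_v(u)=w}X_u^v.
\]
Node $w$ forms $R_w\in\B$, whose $v$th block is $Z_w^v+m_w(I_w)$ if $w\in S_v$, and a fresh private uniform variable otherwise. It decodes $Z_w^w$ as a list of inputs indexed by $S_w$, using a default value if decoding fails. It appends $I_w$, calls the result $J_w$, and sets
\[
X_w=\psi_w(J_w,R_w,\delta_w).
\]
This uses only the label, the observed and latent parents, and private randomness of $w$. It therefore defines a model of the form \eqref{eq:scm} on $\D$.

\emph{Decoding is correct.} Whatever the value of $J_w$, we have $X_w\equiv R_w$. Since the pads sum to zero,
\[
\sum_{w\in\cl v}Z_w^v=\sum_{w\in S_v}X_w^v\equiv\sum_{w\in S_v}\big(Z_w^v+m_w(I_w)\big).
\]
Hence $Z_v^v\equiv\sum_{w\in S_v}m_w(I_w)$, and $J_v=(I_w)_{w\in\cl v}$ for every $v$.

\emph{The law is correct.} Fix an environment and a topological order. Let $\zeta_w$ have $v$th block $\xi_w^v$ if $w\in S_v$, and the fresh $v$th block of $R_w$ otherwise. By Lemma \ref{lem:pad}, the $\zeta_w$ are independent and uniform, and are independent of $H$ and the $\delta_w$.

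By the previous step, $J_w$ is a function of $(H,X_{<w})$. By construction, so is $R_w+\zeta_w$. Induction now shows that $X_{<w}$ is a function of $(H,\zeta_{<w},\delta_{<w})$. Conditionally on $(H,X_{<w})$, the variables $R_w$ and $\delta_w$ are therefore independent and uniform. By Lemma \ref{lem:couple}, $X_w$ has conditional density $k_w(\cdot\mid(I_u)_{u\in\cl w})$. Thus $(H,X_V)$ has the same law as in the extended model.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:notclosed}}

\begin{proof}
Take $X\to Y$, $W\leftarrow H_1\to X$ and $X\leftarrow H_2\to Y$, so that $\cl Y=\{X,Y\}$. Use four environments $(i,j)\in\{0,1\}^2$, with label $i$ at $X$, label $j$ at $W$, and a constant label at $Y$. Let $H_1=(\alpha_0,\alpha_1)$, where $\alpha_0,\alpha_1,\delta_Y$ are independent standard normal variables. With ordinary real arithmetic, the extended model
\[
X=\alpha_i,\qquad W=\alpha_0+(-1)^j\alpha_1,\qquad Y=\alpha_{1-i}+\delta_Y
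\]
gives four nonsingular Gaussian laws.

Suppose an ordinary model gives the same laws. Let $X_i$ and $W_j$ be the values of its equations under the respective labels, on one probability space. As in the sum-of-squares proof of Tsirelson's bound, consider
\[
\mathbb E\big[(X_0+X_1-W_0)^2+(X_0-X_1-W_1)^2\big].
\]
The terms in $X_0X_1$ cancel, so the four laws determine this expectation, and it equals zero. Hence $X_0=(W_0+W_1)/2$ almost surely. The pair $(X_0,W_0)$ is then a function of $(H_1,\delta_W)$ and is independent of $(H_2,\delta_Y)$. In environment $(0,0)$, this makes $Y$ and $W$ independent given $X$. But their conditional covariance is $1$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:test}}

\begin{proof}
If the condition fails, the labels on $\cl v$ determine the environment for every $v\in T$. A model in which the mechanisms of $T$ change freely is then an extended model for the original design, and Theorem \ref{thm:sim}(b) applies.

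Conversely, let $e\neq e'$ agree on $\cl v$ for some $v\in T$. When the mechanism of $v$ changes freely, we can generate the density $1+s(x_v)/2$ in $e$ and the uniform density in all other environments. The map $\Phi_v$ leaves both densities unchanged, so this family violates Proposition \ref{prop:kernel}(i).
\end{proof}

\subsection*{Proof of Theorems \ref{thm:main} and \ref{thm:generic}}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (c)]
Clearly $\M(\D)\subseteq\M(\D^*)$. Let $\D^+$ be $\D$ with only the arrows of $\G^*$ added. A model on $\D^+$ is an extended model on $\D$, so $\M(\D^+)\subseteq\Mb(\D)$. By Lemma \ref{lem:grid}, it remains to reproduce on $\D^+$ the family of any grid model on $\D^*$.

In such a model, the first $n$ digits of the variables are generated without reference to the later digits, which are independent and fair. Split the later digits of each $X_w$ into blocks $X_w^A$, one for each pair $A\subseteq V$.

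Let $A=\{a,b\}$ be a bi-directed edge of $\G^*$ and put $S=\cl A$, computed in $\G$. Take pads $(\xi_w)_{w\in S}$, independently for different edges. For each $u\in S\setminus A$ choose a child $c(u)\in S$. Each $w\in S$ computes
\[
Z_w=\xi_w+\sum_{u\in S\setminus A:\ c(u)=w}X_u^A,
\]
and sets $X_w^A=Z_w$ if $w\notin A$. All blocks not assigned in this way are fresh and uniform.

Summing gives $\sum_{w\in S}Z_w=\sum_{w\in S\setminus A}Z_w$, so $Z_a=Z_b$. The map from $(\xi_w)_{w\neq b}$ to $(Z_w)_{w\neq b}$ is linear and triangular with unit diagonal. Hence the common value $Z_a$ and the blocks $(X_w^A)_{w\in S\setminus A}$ are independent and uniform.

Let $a$ and $b$ use this common value in place of their new latent parent in $\D^*$, and generate all first $n$ digits as before. These digits have the required joint law. The later digits are jointly uniform and independent of them. This proves (a).

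For (c), we have $\G_1\subseteq\G_1^*\subseteq\G_2^*$. Every arrow of $\G_1$ is thus in $\D_2^*$. A latent variable of $\D_1$ with two children can be made a component of their new latent parent in $\D_2^*$, and one with a single child can be absorbed into an error. Therefore $\M(\D_1)\subseteq\M(\D_2^*)$, and (a) gives the claim.
\end{proof}

\begin{lemma}\label{lem:sep}
If the design is complete and $\G_1^*\not\subseteq\G_2^*$, then $\Mb(\D_1)\setminus\Mb(\D_2)$ is dense in $\Mb(\D_1)$.
\end{lemma}

\begin{proof}
Choose an edge $u\to v$ or $u\leftrightarrow v$ of $\G_1^*$ that is absent from $\G_2^*$. In the bi-directed case, name the endpoints so that $v$ is not an ancestor of $u$ in $\G_2$, and add $u\to v$ to $\D_2$ if it is missing. This can only enlarge $\Mb(\D_2)$. It does not change the $\{u,v\}$-rooted sets, so $u\leftrightarrow v$ remains absent from $\G_2^*$.

From now on, $\cl v$ and $\Phi_v$ refer to $\G_2$. In both cases $u\notin\cl v$ by \eqref{eq:bow}. Choose $e,e'$ whose labels differ only at $u$; they agree on $\cl v$. Let $\theta$ be $1/2$ when the label of $u$ is $e_u$, and $0$ otherwise.

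We construct a grid model on $\D_1^*$ that violates the conclusion of Proposition \ref{prop:kernel} for $\D_2$. All variables other than $X_u,X_v$ will be independent and uniform. Only the step of \eqref{eq:fix} that removes $u$ then changes the density. It yields $p(x_v)$ if $v\in N$ and $p(x_v\mid x_u)$ if $v\notin N$.

If the chosen edge is $u\to v$, use it to generate
\[
p(x)=\big(1+\theta s(x_u)\big)\big(1+\tfrac12s(x_u)s(x_v)\big).
\]
Then $\Phi_vp$ is either $1+\frac12\theta s(x_v)$, which violates (i), or $1+\frac12s(x_u)s(x_v)$, which violates (ii).

If the chosen edge is $u\leftrightarrow v$, let the latent parent be a fair sign $\sigma$. Give $X_u$ and $X_v$ the conditional densities $1+\theta\sigma s(x_u)$ and $1+\frac12\sigma s(x_v)$, so that
\[
p(x)=1+\tfrac12\theta s(x_u)s(x_v).
\]
The arrow $u\to v$ in $\G_2$ ensures that $v\notin N$. Thus $\Phi_vp=p$, which violates (i).

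Let $k'_w$ be the conditional densities of this model, and let $k_w$ be those of an arbitrary grid model on $\D_1^*$. Give each latent node two independent components, one for each model, and use the conditional densities $(1-t)k_w+tk'_w$ for $t\in[0,1]$. The resulting densities are positive and constant on the cells of one finite grid, with values polynomial in $t$. Their images under $\Phi_v$ have values rational in $t$, with no poles on $[0,1]$.

One of the equalities in Proposition \ref{prop:kernel} fails at $t=1$, so it fails for all but finitely many $t$. Letting $t\to0$ approximates the arbitrary grid model by families in $\M(\D_1^*)\setminus\Mb(\D_2)$. Lemma \ref{lem:grid} and Theorem \ref{thm:main}(a) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and Theorem \ref{thm:generic}]
Since $\Mb(\D_1)$ is nonempty, Lemma \ref{lem:sep} gives (b). The last assertion of Theorem \ref{thm:main} follows from (b), and from (c) applied to semi-Markovian DAGs inducing the two graphs.

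Merging latent nodes with the same children changes neither the generated families nor the mixed graph. There are thus only finitely many sets $\Mb(\D')$. Remove from $\Mb(\D)$ those whose invariance graph does not contain $\G^*$. By Lemma \ref{lem:sep}, what remains is a finite intersection of relatively open dense sets. It is the set required in Theorem \ref{thm:generic}.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:design}}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}(b). If the design is not complete, there is a node $u$ whose label is determined by the other labels. Order $V$ with $u$ first, and let $v$ be last. Let $\G_2$ have all arrows consistent with this order and all bi-directed edges within $V\setminus\{u\}$. Let $\G_1$ have the further edge $u\leftrightarrow v$. Take $\D_1,\D_2$ with one latent node per bi-directed edge. Since $u$ has no bi-directed edge in $\G_2$, we have $\G_1^*\not\subseteq\G_2^*$.

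Consider $P\in\M(\D_1)$. Absorbing the latent parent of $u$ and $v$ into the error of $u$ generates the laws of $X_{V\setminus\{v\}}$ on $\D_2$. In $\G_2$ we have $\cl v=V\setminus\{u\}$ and $\pa(\cl v)=V\setminus\{v\}$. In an extended model, $v$ therefore knows all labels and all other variables, and can be drawn from $P^e(\cdot\mid x_{V\setminus\{v\}})$. Theorem \ref{thm:sim}(b) gives $P\in\Mb(\D_2)$, so the implication fails.

For a complete design, join for each $u$ two environments that differ only at $u$. These $d$ edges form a forest, because going around a cycle would change some label exactly once. Hence $|\E|\geq d+1$. One observational and $d$ single-variable environments attain this bound.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:parents}}

\begin{proof}
By \eqref{eq:bow}, $\G^*$ determines $\cl v$. By definition, $C\neq\emptyset$ exactly when $u\to v$ is in $\G^*$.

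Next, $C$ contains a node other than $v$ exactly when $\G^*$ has an arrow $u\to w$ with $w\in\cl v\setminus\{v\}$. One direction follows from $\G\subseteq\G^*$. For the other, such an arrow means that $u$ has a child in $\cl w$, and $\cl w\subseteq\cl v\setminus\{v\}$ by acyclicity.

Thus $\G^*$ determines which case holds. By Theorem \ref{thm:main}(b), every equivalent DAG falls under the same case. This proves (a) and (b).

In case (c), the equivalent DAG $\D^*$ contains $u\to v$. Let $\D^-$ be $\D$ with this arrow deleted, if present. Every node of $\cl v\setminus\{v\}$ still has a child in $\cl v$, so this set remains $\{v\}$-rooted. Since $u$ still has a child in it, the arrow $u\to v$ belongs to $(\D^-)^*$. Therefore
\[
\M(\D^-)\subseteq\M(\D)\subseteq\M\big((\D^-)^*\big),
\]
and Theorem \ref{thm:main}(a) shows that $\D^-$ is equivalent to $\D$ under every design. Finally, case (c) occurs for some $u$ exactly when a node of $\cl v\setminus\{v\}$ has an observed parent.
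\end{proof}

\end{document}
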